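\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\bW}{\mathbf W}
\newcommand{\zz}{\langle z\rangle}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}. }
\newcommand{\pf}[1]{\par\medskip\noindent{\it #1}. }
\newcommand{\done}{\hfill$\Box$\par\medskip}

\begin{document}
\title{The free boundary problem for pairs trading with proportional transaction costs and exponential utility: regularity, uniqueness and the optimal strategy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}: Xing (2019) formulated finite-horizon pairs trading with proportional transaction costs as a singular control problem and described its value function as a viscosity solution of a variational inequality. We strengthen this description for exponential utility, assuming positive costs and volatilities and imperfect correlation. We prove that the value function is a classical solution wherever the position is nonzero, and that near maturity it has a kink at the zero position. The buy and sell boundaries are finite and have explicit limits at maturity. Before maturity they are locally Lipschitz in price and spread, and locally H\"older of every order below one in time. Reflection at these boundaries is optimal among all finite-variation strategies, and the optimal position is unique before maturity. For the cash-free form of the variational inequality, we prove uniqueness of the viscosity solution in a class of unbounded functions that contains the value function. We also prove convergence of a dynamic programming scheme with bounded price steps.

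\bigskip
\noindent{\bf Keywords:} Free boundary regularity, pairs trading, singular stochastic control, Skorokhod problem, smooth fit, transaction costs.

\section{Introduction}

A pairs trader holds opposite positions in two related stocks and profits when their spread returns to its usual level. The trader must decide both when to trade and how much to hold, and much of the literature treats these decisions separately. \cite{MPW} and \cite{TY} optimized the holdings in markets without costs. \cite{NP} included costs but allowed only a long, a flat and a short position of fixed size. For three such positions, fixed fees and a finite horizon, \cite{HJ} recently gave a detailed regularity theory of the switching boundaries.

\cite{Xing} combined the two decisions in a singular control problem of the type studied by \cite{DPZ}. The main result of that paper (its Theorems 1 and 2) states that the value function is the unique viscosity solution of a variational inequality. This leaves three questions open. First, the comparison theorem, which is stated there without proof, concerns functions that are bounded below, and the value function is not bounded below. Second, the proof of the viscosity property starts from an optimal strategy, whose existence is not established. Third, the free boundary problem, which supplies the trading rule used in the numerical work, is derived formally. A viscosity solution need not have finite or continuous boundaries, so it does not follow that this rule is well defined or optimal.

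Regularity is known for several related problems. \cite{SS} treated a convex parabolic problem with control in one direction. \cite{DY} solved the finite-horizon investment problem for one lognormal stock, and \cite{YY} studied the variational inequality of option pricing with costs. More recently, \cite{CQ} proved $C^{2,\alpha}$ regularity for concave solutions of uniformly elliptic problems with constant gradient constraints. The preprint \cite{Two} obtained Lipschitz thresholds for infinite-horizon consumption with two stocks, and \cite{JKPR} obtained continuous boundaries for finite-horizon reversible investment with several factors. These results do not cover the pairs trading model. Its equation has no diffusion in the controlled variable, and convexity is available in that variable only. The gradient constraints depend on the state, are unbounded and change sign. Moreover, holding any fixed nonzero position until maturity has expected exponential utility $-\infty$, so the uncontrolled problem gives no usable bound.

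We answer the three questions for exponential utility, the case used in all computations of \cite{Xing}. The value function solves the free boundary problem classically away from the zero position, and this exception cannot be removed. The boundaries are locally Lipschitz in price and spread, and the dollar position between them grows at most linearly in the spread. Reflection at the boundaries is optimal, with no integrability condition on competing strategies. Uniqueness for the cash-free equation holds under a growth condition that the value function satisfies.

Several of our tools come from earlier work. Passing to an obstacle problem for the marginal value, and then using regularity of the boundary to gain regularity of the value, is the approach of \cite{SS}, \cite{DY} and \cite{CQ}. The last paper also uses partial Legendre transforms. Our comparison of translates uses the quadratic barrier of obstacle theory \citep{Caf}, and Lemma 6 uses the stickiness idea of \cite{Gua}. The step specific to this model is a global gradient estimate. By scaling, the Legendre transform in the position depends only on time and the spread, and it satisfies a Riccati inequality in the spread.

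Section 2 specifies the model and states the results on the value function and the optimal strategy. Section 3 treats the discretization, and Section 4 concludes. All proofs are in the appendix.

\section{The pairs trading problem and its solution}

\subsection{The model}

The price $p$ of the first stock and the spread $x=\log(q/p)$ follow
\[
dp=\mu p\,dt+\sigma p\,dB,\qquad dx=\kappa(\theta-x)\,dt+\nu\,dW .
\]
Here $B=\rho W+\rho'W^\perp$ with $\rho'=\sqrt{1-\rho^2}$, and $\bW=(W,W^\perp)$ is a standard Brownian motion for a filtration $(\cG_t)$ satisfying the usual conditions. Cash earns interest at rate $r$. The stocks are bought at $a_pp$ and $a_qq$ and sold at $b_pp$ and $b_qq$. Throughout the paper $\mu,\theta,r$ are arbitrary real numbers and
\begin{equation}\label{ass}
\sigma,\nu,\kappa>0,\qquad |\rho|<1,\qquad 0<b_p<1<a_p,\qquad 0<b_q<1<a_q .
\end{equation}
A position $y$ consists of $y$ shares of the first stock and $-y$ shares of the second.

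We use the forward prices $P=e^{r(T-t)}p$ and $Q=e^{r(T-t)}q$, and the coordinates $z=(z_1,z_2)$ defined by $x=\nu z_1$ and $\log P=\sigma(\rho z_1+\rho'z_2)$. Then $P=e^{v_p\cdot z}$ and $Q=e^{v_q\cdot z}$, where $v_p=\sigma(\rho,\rho')$ and $v_q=v_p+(\nu,0)$ are linearly independent. The state follows $dZ=\beta(Z)\,dt+d\bW$, where
\[
\beta_1=\frac{\kappa(\theta-\nu z_1)}{\nu},\qquad
\beta_2=\frac1{\rho'}\Big(\frac{\mu-r-\sigma^2/2}{\sigma}-\rho\beta_1\Big).
\]
The ask price, the bid price and the liquidation value of the pair are
\[
a(z)=a_pP-b_qQ,\qquad b(z)=b_pP-a_qQ,\qquad J(z,y)=b(z)y^+-a(z)y^- .
\]

A {\it strategy} on $[t,T]$ is any pair $(L,M)$ of finite, adapted, right-continuous, nondecreasing processes with $L_{t-}=M_{t-}=0$. Its position, trading proceeds and terminal gain are
\[
y_s=y+L_s-M_s,\qquad G_s=\int_{[t,s]}\big(b(Z)\,dM-a(Z)\,dL\big),\qquad X=G_T+J(Z_T,y_T).
\]
For the utility $U(w)=1-e^{-\gamma w}$, $\gamma>0$, and initial cash $g$, the value function is
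\[
V=1-\exp\big(-\gamma ge^{r(T-t)}\big)H(t,z,y),\qquad H(t,z,y)=\inf_{(L,M)}E\big[e^{-\gamma X}\mid Z_t=z\big].
\]
Replacing $y$ by $\gamma y$ reduces the problem to $\gamma=1$, which we assume from now on. For general $\gamma$, the boundaries below are divided by $\gamma$.

\subsection{The variational inequality and its free boundaries}

Let $\nabla$ and $\Delta$ act on $z$, and put
\[
\cL=\partial_t+\beta\cdot\nabla+\tfrac12\Delta,\qquad \cF h=\cL h+\tfrac12|\nabla h|^2 .
\]
In terms of $h=\log H$, the variational inequality of \citet[Section 2.3]{Xing} is
\begin{equation}\label{vi}
\min\{\cF h,\ h_y+a,\ -h_y-b\}=0\quad\text{on }[0,T)\times\R^2\times\R,
\end{equation}
with $h(T,\cdot)=-J$. Our main result is the following.

\head{Theorem 1} Assume \eqref{ass}. The function $h=\log H$ is finite and continuous on $[0,T]\times\R^2\times\R$, is convex in $y$, and satisfies
\begin{equation}\label{growth}
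-J-C(T-t)(1+z_1^2)\le h\le -J
\end{equation}
for a constant $C$. There are continuous functions $Y_b\le Y_s$ on $[0,T]\times\R^2$ with the following properties.
\begin{enumerate}
\item[(i)] The derivatives $h_t,\nabla h,\nabla^2h$ exist and are continuous on $\{t<T\}$, and $h_y$ exists and is continuous on $\{y\ne0\}$. At every point with $t<T$,
\begin{equation}\label{fbp}
\begin{cases}
h_y=-a,\quad \cF h\ge\frac12|\nabla a|^2(Y_b-y)^2>0, & y<Y_b,\\[2pt]
\cF h=0, & Y_b\le y\le Y_s,\\[2pt]
h_y=-b,\quad \cF h\ge\frac12|\nabla b|^2(y-Y_s)^2>0, & y>Y_s .
\end{cases}
\end{equation}
For $Y_b<y<Y_s$, both one-sided $y$-derivatives lie in $(-a,-b)$.
\item[(ii)] On $\{t<T\}$, the functions $Y_b$ and $Y_s$ are locally Lipschitz in $z$ and locally H\"older of every order below one in $t$. They satisfy
\begin{equation}\label{band}
(|Y_b|+|Y_s|)(P+Q)\le C(1+|z_1|),
\end{equation}
\begin{equation}\label{term}
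Y_b(T,\cdot)=\min\Big\{0,\frac{\cL a}{|\nabla a|^2}\Big\},\qquad
Y_s(T,\cdot)=\max\Big\{0,\frac{\cL b}{|\nabla b|^2}\Big\}.
\end{equation}
\item[(iii)] The jump $h_y(t,z,0+)-h_y(t,z,0-)$ tends to $a(z)-b(z)>0$ as $t\uparrow T$, locally uniformly in $z$.
\end{enumerate}

The change of variables from $(t,z)$ to $(t,p,x)$ is smooth, so the same regularity holds for $V$ and the boundaries in the original variables. The ratios in \eqref{term} are the drift of the forward ask or bid price divided by its variance rate.

We turn to uniqueness. A test function is a function $\phi$ such that $\phi,\phi_t,\phi_y,\nabla\phi,\nabla^2\phi$ are continuous. An upper semicontinuous function $w$ on $[0,T]\times\R^3$ is a {\it viscosity subsolution} if the left side of \eqref{vi}, evaluated at $\phi$, is nonnegative at each local maximum of $w-\phi$ in $[0,T)\times\R^3$. A lower semicontinuous $w$ is a {\it viscosity supersolution} if that expression is nonpositive at each local minimum.

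\head{Theorem 2} Assume \eqref{ass}. Let $w_1$ be a viscosity subsolution and $w_2$ a viscosity supersolution of \eqref{vi}. Suppose that $w_1(T,\cdot)\le-J\le w_2(T,\cdot)$ and that, for some $C$,
\[
w_1\le-J+C(1+|z|^2),\qquad w_2\ge-J-C(1+|z|^2).
\]
Then $w_1\le h\le w_2$. The function $h$ is the unique viscosity solution with terminal value $-J$ for which $|h+J|/(1+|z|^2)$ is bounded.

\medskip
Together with Theorem 1(iii), this shows that no solution in this class is differentiable in $y$ on all of $\{t<T\}$.

\subsection{The optimal trading strategy}

We use the following special case of \citet[Theorem 2.6]{BKR}. Let $l_1\le l_2$ be continuous functions on $[t,T]$, and fix a starting point in $[l_1(t),l_2(t)]$. There is a unique continuous path from that point which stays in $[l_1,l_2]$, is nonincreasing on every interval where it is above $l_1$, and is nondecreasing on every interval where it is below $l_2$. Its value at time $s$ depends continuously on the barriers up to time $s$. We call it the {\it reflected path}. Since the barriers may touch, finite variation is not automatic.

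\head{Theorem 3} Assume \eqref{ass} and fix $(t,z,y)$ with $t<T$. Let $y^*$ be the reflected path between $Y_b(s,Z_s)$ and $Y_s(s,Z_s)$, started from the point of $[Y_b(t,z),Y_s(t,z)]$ nearest to $y$. Almost surely, $[t,T]$ splits into finitely many intervals on each of which $y^*$ is monotone. The increasing and decreasing variations $(L^*,M^*)$ of $y^*$, including the initial jump from $y$, form an optimal strategy. Every optimal strategy has position $y^*$ on $[t,T)$, almost surely.

\section{A convergent discretization}

Let $\delta>0$ be a time step. From $z$ the discrete state moves to $z'=z+\sqrt\delta\,\xi$, where $\xi\in\{-1,1\}^2$ has probabilities proportional to $\exp(\sqrt\delta\,\beta(z)\cdot\xi)$. Write $E_z$ for the expectation, and let $\Pi(z,\eta)=a(z)\eta^+-b(z)\eta^-$ be the cost of changing the position by $\eta$. Starting from $h^\delta(T,\cdot)=-J$, define
\begin{equation}\label{scheme}
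h^\delta(t,z,y)=\inf_{\eta\in\R}\Big\{\Pi(z,\eta)+\log E_z\exp h^\delta(t+\delta,z',y+\eta)\Big\}.
\end{equation}
This is a version of the recursions of \cite{DPZ} and \cite{Xing} in which the position is not discretized.

\head{Theorem 4} Assume \eqref{ass}. As $\delta\to0$, the difference $h^\delta-h$ tends to zero uniformly on bounded sets of grid points $(t,z,y)\in(T-\delta\mathbb N_0)\times\sqrt\delta\,\mathbb Z^2\times\R$ with $t\ge0$.

\medskip
The steps cannot be replaced by Gaussian ones. Under a nondegenerate Gaussian step, $-J(z',y)$ has a lognormal upper tail for each $y\neq0$, so $E_ze^{-J(z',y)}=\infty$. The recursion then returns $-J$ at every date. But $h\not\equiv-J$, because \eqref{term} gives $Y_s(T,z)>0$ for large $z_1$.

\section{Concluding remark}

For exponential utility, the three-region trading rule proposed by \cite{Xing} is well defined and optimal, and the free boundary problem behind it holds pointwise. Our proofs use exponential utility to remove the cash variable, and they use the fact that only the spread remains after scaling. They do not cover the general utilities allowed in the formulation of \cite{Xing}, perfect correlation, or several spreads. We also do not obtain a rate in Theorem 4.

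\section*{Appendix: Proofs}

We first take a subsequential limit of the scheme and study it in Lemmas 1--5. In those lemmas $h$ denotes this limit. A verification argument then identifies it with $\log H$. We work on the time interval $(-1,T]$, so that $t=0$ is an interior time. The positive constants $c,C$ may change from line to line, and we often suppress the arguments $(t,z)$.

Put $m=P+Q$, $\zz=1+|z_1|$, and $S^\lambda=b+\lambda(a-b)$ for $\lambda\in[0,1]$. Then $J=\min_\lambda yS^\lambda$ and $\Pi=\max_\lambda\eta S^\lambda$. Let $\beta^0\in\R^2$ solve $\beta^0\cdot v+|v|^2/2=0$ for $v=v_p,v_q$. By \eqref{ass}, uniformly in $\lambda$,
\begin{equation}\label{basic}
cm\le a-b\le Cm,\quad cm\le|\nabla S^\lambda|\le Cm,\quad \cL S^\lambda=(\beta-\beta^0)\cdot\nabla S^\lambda,\quad|\beta|\le C\zz .
\end{equation}
The gradients of $\log m$ and $\log(a-b)$ are bounded.

Let $\cW$ be the space of functions $v(t,z)$ such that $v,v_t,\nabla v,\nabla^2v$ lie in $L^j$ on compact subsets of $(-1,T]\times\R^2$, for all $j<\infty$. We use three standard facts about $\mathcal A=\partial_t+\frac12\Delta+\mathbf v\cdot\nabla$ with locally bounded $\mathbf v$ \citep[Chapters IV and VII]{Lie}.
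\begin{enumerate}
\item[(P1)] If $v$ is continuous and locally Lipschitz in $z$, $\mathcal Av$ is locally bounded up to $T$, and $v(T,\cdot)\in C^2$, then $v\in\cW$. Its norms are controlled by local bounds on $v$, $\mathbf v$, $\mathcal Av$ and the $C^2$ norm of $v(T,\cdot)$. On bounded subsets of $\cW$, locally uniformly, $v$ is Lipschitz in $z$ and H\"older of each order below one in $t$, and $\nabla v$ is H\"older in $(t,z)$.
\item[(P2)] Let $v\in\cW$, and let $O$ be a ball. If $\mathcal Av\ge0$ a.e.\ on $\{v>0\}$ within $[t_0,t_1]\times O$, and $v\le0$ on $\{t_1\}\times O$ and on $[t_0,t_1]\times\partial O$, then $v\le0$ on $[t_0,t_1]\times O$.
\item[(P3)] If $v\in\cW$ and $\cL v$ is locally parabolically $\alpha$-H\"older, $0<\alpha<1$, then on $\{t<T\}$ so are $v_t$ and $\nabla^2v$, and $\nabla v$ is locally $(1+\alpha)/2$-H\"older in $t$, with corresponding estimates.
\end{enumerate}

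\head{Lemma 1} Every sequence $\delta\to0$ has a subsequence along which $h^\delta$ converges, uniformly on bounded sets of grid points, to a continuous function $h$ with $h(T,\cdot)=-J$. The limit is locally Lipschitz in $z$, is convex in $y$ with slopes in $[-a,-b]$, and satisfies \eqref{growth}. For $\lambda\in(0,1)$, the function
\[
k_\lambda=\inf_y\{h+yS^\lambda\}
\]
depends only on $(t,z_1)$, is nondecreasing in $t$, and is locally Lipschitz in $z_1$ uniformly in $t$ and $\lambda$.

\pf{Proof} Let $\tilde E$ be the expectation when $\xi$ has probabilities proportional to $\exp(\sqrt\delta\,\omega\cdot\xi)$, with $\omega\in\R^2$ constant. The quantity
\[
\delta^{-1}\log\tilde Ee^{\sqrt\delta\,v\cdot\xi}=\delta^{-1}\sum_j\big[\log\cosh\sqrt\delta(\omega_j+v_j)-\log\cosh\sqrt\delta\,\omega_j\big]
\]
is smooth in $(\delta,\omega)$ near $\delta=0$, where it equals $\omega\cdot v+|v|^2/2$. By the implicit function theorem, for small $\delta$ we can choose $\omega=\omega_\delta\to\beta^0$ so that it vanishes for $v=v_p,v_q$. Then $\tilde ES^\lambda(z')=S^\lambda(z)$ for every $\lambda$. Since $(\log\cosh)''\le1$, the relative entropy of this law with respect to that of the scheme is at most $\delta|\omega-\beta|^2/2\le C\delta\zz^2$.

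Shifting $z_2$ multiplies $a$ and $b$ by a common factor and leaves $\beta$ unchanged. In \eqref{scheme} this is equivalent to multiplying $y$ by that factor. Hence $k^\delta_\lambda=\inf_y\{h^\delta+yS^\lambda\}$ does not depend on $z_2$. Jensen's inequality gives
\begin{equation}\label{gibbs}
\log E_z\exp h^\delta(t+\delta,z',y')\ge\tilde Ek^\delta_\lambda(t+\delta,z_1')-y'S^\lambda(z)-C\delta\zz^2 .
\end{equation}
Adding $\Pi(z,y'-y)\ge(y'-y)S^\lambda(z)$, we get
\begin{equation}\label{kstep}
k^\delta_\lambda(t,z_1)\ge\tilde Ek^\delta_\lambda(t+\delta,z_1')-C\delta\zz^2 .
\end{equation}
As $k^\delta_\lambda(T,\cdot)=0$, iteration gives $k^\delta_\lambda\ge-C(T-t)\zz^2$ for all $\lambda\in[0,1]$. The choice $\eta=-y$ gives $h^\delta\le-J$ by induction, so $k_\lambda^\delta\le0$. Thus $h^\delta$ satisfies \eqref{growth}. By induction and H\"older's inequality, $h^\delta$ is convex in $y$. Subadditivity of $\Pi$ gives
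\begin{equation}\label{slope}
h^\delta(t,z,y)\le\Pi(z,\eta)+h^\delta(t,z,y+\eta).
\end{equation}
So the slopes lie in $[-a,-b]$, and $h^\delta=\sup_\lambda\{k^\delta_\lambda-yS^\lambda\}$. The recursion is order preserving and independent of $t$, and $h^\delta(T-\delta,\cdot)\le h^\delta(T,\cdot)$. Hence $h^\delta$ and $k=k^\delta_\lambda$ are nondecreasing in $t$.

We may therefore replace $t+\delta$ by $t$ in \eqref{kstep}. For $d(z_1)=[k(t,z_1+\sqrt\delta)-k(t,z_1)]/\sqrt\delta$ this yields
\[
d(z_1)\le e^{-2\sqrt\delta\,\omega_1}d(z_1-\sqrt\delta)+C\sqrt\delta\,\zz^2 .
\]
So on any bounded interval $e^{2\omega_1z_1}d(z_1)-Cz_1$ is nonincreasing along the grid. The averages of $d$ over the unit intervals to the left and right of a point are locally bounded, because $k$ is. It follows that $d$ is locally bounded, uniformly in $\delta,\lambda,t$.

Let $\Sigma$ be the displacement of $z_1$ over a time $s$ under $\tilde E$, so that $\tilde E\Sigma^2\le Cs$. Iterating \eqref{kstep} and using the bounds on $k$ and $d$, we find locally
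\[
0\le k(t+s,z_1)-k(t,z_1)\le C\tilde E(|\Sigma|+\Sigma^2)+Cs\le C\sqrt s .
\]
Consequently $h^\delta$ is locally Lipschitz in $(z,y)$ and $1/2$-H\"older in $t$ on the grid, uniformly in $\delta$. The Arzel\`a--Ascoli argument gives $h$. For $\lambda\in(0,1)$, \eqref{growth} makes $h^\delta+yS^\lambda$ coercive in $y$ uniformly in $\delta$. Hence $k^\delta_\lambda\to k_\lambda$, and all the stated properties pass to the limit. \done

Fix such a limit. Let $u^\pm(y)=-h_y(\cdot,y\pm)$, so that $b\le u^+\le u^-\le a$. For $t<T$ define
\[
Y_b=\sup\{y:u^-(y)=a\},\qquad Y_s=\inf\{y:u^+(y)=b\},\qquad\cN=\{Y_b\le y\le Y_s\}.
\]
Thus $u^-(y)=a$ exactly when $y\le Y_b$, and $u^+(y)=b$ exactly when $y\ge Y_s$. By \eqref{growth}, $Y_b$ is locally bounded above and $Y_s$ is locally bounded below. For now $Y_b=-\infty$ and $Y_s=\infty$ are allowed. Continuity of $h$ makes $Y_b$ and $-Y_s$ upper semicontinuous. Put
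\[
\cL^y=\cL+\nabla h(y)\cdot\nabla,\qquad g_a(y)=\cL^ya,\qquad g_b(y)=\cL^yb,
\]
and $D(y_1,y_2)=[h(y_1)-h(y_2)]/(y_2-y_1)\in[b,a]$ for $y_1<y_2$.

\head{Lemma 2} For $y,y_1,y_2$ in a bounded set, the functions $h(y)$, $D(y_1,y_2)$ and $u^\pm(y)$ are bounded in $\cW$. In particular $\nabla h$ is continuous up to $T$ and locally Lipschitz in $y$. We have
\begin{equation}\label{gradout}
\nabla h(y)=\begin{cases}\nabla h(Y_b)-(y-Y_b)\nabla a,&y\le Y_b,\\ \nabla h(Y_s)-(y-Y_s)\nabla b,&y\ge Y_s.\end{cases}
\end{equation}
For each $y$, a.e.\ in $(t,z)$,
\begin{equation}\label{f}
\cF h(y)=\begin{cases}(Y_b-y)g_a(Y_b)+\frac12(Y_b-y)^2|\nabla a|^2,&y<Y_b,\\ 0,&Y_b\le y\le Y_s,\\ (Y_s-y)g_b(Y_s)+\frac12(y-Y_s)^2|\nabla b|^2,&y>Y_s.\end{cases}
\end{equation}
Moreover $g_a(Y_b)\ge0$ and $g_b(Y_s)\le0$ a.e.\ where the respective boundary is finite. Each of $u=u^+(y)$ and $u=u^-(y)$ satisfies
\begin{equation}\label{obst}
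\cL^yu\ge0\ \text{ a.e.\ on }\{u>b\},\qquad\cL^yu\le0\ \text{ a.e.\ on }\{u<a\}.
\end{equation}

\pf{Proof} All constants in this proof are local. By \eqref{gibbs} with $\lambda=1/2$, the infimum in \eqref{scheme} is attained at some $\eta=\eta_\delta$, which is locally bounded uniformly in $\delta$. Equality holds in \eqref{slope} for this $\eta$. Therefore, if grid points tend to $(t,z)$ and $\eta_\delta\to\eta$, then $h(y)=\Pi(z,\eta)+h(y+\eta)$. This forces
\[
|\eta|\le\varpi(y):=(Y_b-y)^++(y-Y_s)^+ .
\]
Write $H^\delta=e^{h^\delta}$ and $\pi=\Pi(z',\eta_\delta)-\Pi(z,\eta_\delta)$. The choice $\eta=0$ in \eqref{scheme}, and then \eqref{slope} at $(t+\delta,z')$, give
\[
E_zH^\delta(t+\delta,z',y)\ge H^\delta(t,z,y)\ge E_z\big[e^{-\pi}H^\delta(t+\delta,z',y)\big].
\]
We have $1-e^{-\pi}\le\pi$, $|\pi|\le C\sqrt\delta|\eta_\delta|$ and $|E_z\pi|\le C\delta|\eta_\delta|$. With the Lipschitz bound on $H^\delta$, this gives
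\[
0\le\delta^{-1}\big[E_zH^\delta(t+\delta,z',y)-H^\delta(t,z,y)\big]\le C|\eta_\delta| .
\]
By summation by parts, the middle term tends to $\cL e^{h(y)}$ in distributions. Fatou's lemma gives $0\le\cL e^{h(y)}\le C\varpi(y)$. By (P1), $h(y)$ is bounded in $\cW$. Compactness and continuity of $h$ then show that $\nabla h$ is jointly continuous. Also, $f(y):=\cF h(y)$ satisfies
\begin{equation}\label{fbound}
0\le f(y)\le C\varpi(y)\quad\text{a.e.}
\end{equation}

For $D=D(y_1,y_2)$ we have
\begin{equation}\label{Deq}
\cL D+\tfrac12\big(\nabla h(y_1)+\nabla h(y_2)\big)\cdot\nabla D=\frac{f(y_1)-f(y_2)}{y_2-y_1}.
\end{equation}
On $\{y_2\le Y_b\}$ the function $D-a$ takes its maximal value $0$. So $\nabla D=\nabla a$ everywhere on this set, which proves the first case of \eqref{gradout}. Derivatives of a Sobolev function vanish a.e.\ on its level sets, so $\cL D=\cL a$ a.e.\ on this set. There \eqref{Deq} reads $f(y_1)-f(y_2)=\int_{y_1}^{y_2}g_a$. Let $y_2\uparrow Y_b$ through the rationals and use \eqref{fbound}. With the same argument on the sell side, we obtain
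\[
f(y)=\int_y^{y\vee Y_b}g_a(y')\,dy'-\int_{y\wedge Y_s}^yg_b(y')\,dy' ,
\]
which is \eqref{f}. The signs of $g_a(Y_b)$ and $g_b(Y_s)$ follow from $f(y)\ge0$ for rational $y$ near the boundaries. By \eqref{gradout}, a.e.\ we then have $g_a(y)\ge0$ for $y\le Y_b$ and $g_b(y)\le0$ for $y\ge Y_s$.

The right side of \eqref{Deq} is now locally bounded, uniformly in $y_1,y_2$. Also $D(T,\cdot)=S^\lambda$ for some $\lambda\in[0,1]$. By (P1), $D$ is bounded in $\cW$, and so are its limits $u^\pm$. Passing to the limit in \eqref{Deq} gives
\[
\cL^yu^+=g_a1_{\{y<Y_b\}}+g_b1_{\{y\ge Y_s\}},\qquad\cL^yu^-=g_a1_{\{y\le Y_b\}}+g_b1_{\{y>Y_s\}} .
\]
These identities imply \eqref{obst}. \done

\head{Lemma 3} The bound \eqref{band} holds for $t<T$, and $|\nabla h|\le C\zz$ on $\cN$.

\pf{Proof} (i) We first show that $|\partial_{z_1}k_\lambda|\le C\zz$. Fix $\lambda\in(0,1)$ and $t_0<T$, and let $\phi\in C^2(\R)$ touch $k_\lambda(t_0,\cdot)$ from below at $z_1^0$. Choose any $z_2^0$, and let $y$ attain the infimum defining $k_\lambda$ at $(t_0,z^0)$. Since $b<S^\lambda<a$, we have $(t_0,z^0,y)\in\cN$. As $k_\lambda$ is nondecreasing in $t$, the function $\psi=\phi-yS^\lambda$ lies below $h(y)$ for $t\ge t_0$ and $z$ near $z^0$, with equality at $(t_0,z^0)$.

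We claim that $\cF\psi(z^0)\le0$. Otherwise $\psi_\epsilon=\psi-\epsilon(|z-z^0|^2+t-t_0)$ has $\cF\psi_\epsilon(t_0,z^0)>0$ for small $\epsilon>0$. The function $\varpi(y)$ is upper semicontinuous and vanishes at $(t_0,z^0)$. So \eqref{fbound} gives $\cF\psi_\epsilon>\cF h(y)$ a.e.\ on a small cylinder $[t_0,t_0+R^2]\times B_R(z^0)$. This is a linear inequality with bounded drift for $\psi_\epsilon-h(y)+\epsilon R^2$. That function is nonpositive on the top and side of the cylinder and positive at $(t_0,z^0)$, contradicting (P2).

With $v=\nabla\psi=(\phi',0)-y\nabla S^\lambda$, the claim and \eqref{basic} give
\[
\tfrac12\phi''+\beta^0_1\phi'+(\beta-\beta^0)\cdot v+\tfrac12|v|^2\le0 .
\]
The component of $v$ orthogonal to $\nabla S^\lambda$ has length $|\phi'|\,|\partial_{z_2}S^\lambda|/|\nabla S^\lambda|$, and $\partial_{z_2}S^\lambda=\sigma\rho'S^\lambda$. Since $Q/P=e^{\nu z_1}$, there is $R_0$, independent of $\lambda$, such that $|S^\lambda|\ge cm$ for $|z_1|\ge R_0$. There $|v|\ge c|\phi'|$, and Young's inequality yields
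\[
\phi''+c_0(\phi')^2\le C\zz^2
\]
with a constant $c_0>0$. Thus $w=\exp(c_0k_\lambda(t_0,\cdot))$ satisfies $w''\le C\zz^2w$ for $|z_1|>R_0$ in the viscosity sense. It also does so in distributions, since subtracting a second antiderivative of the right side leaves a concave function.

Let $|z_1|>R_0+1$ be a point of differentiability of $w$. Within distance one of $z_1$ we have $w''\le N^2w$, where $N=C\zz\ge1$. Variation of constants gives
\[
0<w(z_1+s)\le w(z_1)\cosh Ns+w'(z_1)N^{-1}\sinh Ns,\qquad|s|\le1 .
\]
Taking $s=\pm1/N$ shows that $|w'/w|\le N\coth1$. For $|z_1|\le R_0+1$ we use Lemma 1. The resulting Lipschitz bound extends to $\lambda\in\{0,1\}$, because $k_\lambda$ is finite, concave and upper semicontinuous in $\lambda\in[0,1]$, and hence continuous.

If $S^\lambda\in[u^+(y),u^-(y)]$ at a point, then $h(y)+yS^\lambda$ touches $k_\lambda$ from above there. So at that point
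\begin{equation}\label{grad}
|\nabla h(y)+y\nabla S^\lambda|\le C\zz .
\end{equation}

(ii) Fix $y>0$ and let $\Lambda=(u^+(y)-b)/(a-b)\in[0,1]$, which vanishes at $T$. Put $\mathcal A=\cL^y+\nabla\log(a-b)\cdot\nabla$. Then
\[
\cL^yu^+=(a-b)\mathcal A\Lambda+(\cL^yS^\lambda)\big|_{\lambda=\Lambda}.
\]
By \eqref{basic} and \eqref{grad}, the last term is at most $-cym^2+C\zz m$. Hence \eqref{obst} gives
\[
\mathcal A\Lambda\ge c_1ym-C\zz\quad\text{a.e.\ on }\{\Lambda>0\}.
\]
By \eqref{grad}, the drift of $\mathcal A$ is bounded by $C(ym+\zz)$. Let $\chi=\epsilon(\sqrt{1+|z-z^0|^2}-1)$. For a small $\epsilon$ independent of $y$ and $z^0$, we have $\mathcal A\chi\le\frac12c_1ym+C\zz$. On the ball about $z^0$ of radius $1+1/\epsilon$, both $m$ and $\zz$ are comparable to their values at $z^0$, and $\chi\ge1$ on its boundary. So if $ym(z^0)\ge C\langle z^0\rangle$ with $C$ large, (P2) gives $\Lambda\le\chi$. In particular $\Lambda(t,z^0)=0$, that is, $y\ge Y_s(t,z^0)$.

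This proves $Y_sm\le C\zz$. The same argument for $y<0$, applied to $(a-u^-(y))/(a-b)$, gives $Y_bm\ge-C\zz$. As $Y_b\le Y_s$, we obtain \eqref{band}. The bound on $\nabla h$ follows from \eqref{grad}. \done

By Lemma 3, for a large constant $N$ the function $\Theta=e^{N(T-t)}(1+|z|^2)^2$ satisfies
\begin{equation}\label{lyap}
\cL^y\Theta\le-\Theta\quad\text{on }\cN .
\end{equation}

\head{Lemma 4} We have $u^+(y)=u^-(y)$ for $y\ne0$. Up to $t=T$, the function $u^+$ is jointly continuous on $\{y\ge0\}$ and $u^-$ is jointly continuous on $\{y\le0\}$.

\pf{Proof} For $y\ne0$ let $d=u^-(y)-u^+(y)\ge0$, which vanishes at $T$. Where $d>0$ we have $u^->b$ and $u^+<a$. So there $(t,z,y)\in\cN$, and $\cL^yd\ge0$ a.e.\ by \eqref{obst}. By \eqref{band}, also $d\le Cm\le C\zz/|y|$ there. By \eqref{lyap}, (P2) applies to $d-\epsilon\Theta$ on large cylinders. Letting $\epsilon\to0$ gives $d=0$. Thus $u^\pm$ are continuous in $y$ on the stated half-lines. They are equicontinuous in $(t,z)$ by Lemma 2. \done

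\head{Lemma 5} The limit $h$ and the functions $Y_b,Y_s$, extended to $t=T$ by \eqref{term}, have all the properties listed in Theorem 1.

\pf{Proof} (i) {\it A modulus for the boundaries.} Let $(t_0,z^0)$ range over a compact subset of $\{t<T\}$. Put $y_0=Y_b(t_0,z^0)$ and $y_1=y_0-\eta$ with $0<\eta\le1$. These numbers stay in a bounded interval by Lemma 3. For a small translation $\tau=(s,\zeta)$ of $(t,z)$ let
\[
\omega(\tau)=|\tau|+\sup\big(|\nabla h(\cdot+\tau,y)-\nabla h(\cdot,y)|+|u^\pm(\cdot+\tau,y)-u^\pm(\cdot,y)|\big),
\]
where the supremum is over a fixed compact neighbourhood of the points concerned.

Let $u_i=u^-(y_i)$, $w_i=a-u_i$ and $D=D(y_1,y_0)$, so that $0\le w_1\le w_0$. The functions $u_0,u_1,D$ are at most $a$ and equal $a$ at $(t_0,z^0)$. Their gradients at that point therefore equal $\nabla a\neq0$. By Lemma 2 there are $R,c>0$, independent of $(t_0,z^0)$ and $\eta$, such that
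\[
u_0>b,\qquad\nabla D\cdot\nabla u_1\ge c\qquad\text{for }|t-t_0|\le2R^2,\ |z-z^0|\le2R .
\]
Since $\cL^{y_0}u_1=\cL^{y_1}u_1-\eta\nabla D\cdot\nabla u_1$, the inequalities \eqref{obst} give, a.e.\ on this set,
\[
\cL^{y_0}w_0\le g_a(y_0),\qquad\cL^{y_0}w_1\ge g_a(y_0)+c\eta\quad\text{where }w_1>0 .
\]
On $[t_0,t_0+R^2]\times B_R(z^0)$, the translate $\tilde w=w_1(\cdot+\tau)$ therefore satisfies
\[
\tilde w\le w_0+C\omega(\tau),\qquad\cL^{y_0}\tilde w\ge g_a(y_0)+c\eta-C\omega(\tau)\quad\text{a.e.\ where }\tilde w>0 .
\]
Let $v=\tilde w-w_0-c'\eta(|z-z^0|^2+t-t_0)$ with a small constant $c'>0$. Then $\cL^{y_0}v\ge c\eta/2-C\omega(\tau)$ a.e.\ on $\{v>0\}$, and $v\le C\omega(\tau)-c'\eta R^2$ on the top and side of the cylinder. Take $\eta=C'\omega(\tau)$ with $C'$ large. By (P2), $v(t_0,z^0)\le0$, so $\tilde w(t_0,z^0)=0$. This says that
\[
Y_b\big((t_0,z^0)+\tau\big)\ge Y_b(t_0,z^0)-C'\omega(\tau).
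\]
Exchanging the two points gives a two-sided bound. For $Y_s$, take $y_0=Y_s(t_0,z^0)$, $y_1=y_0+\eta$, $u_i=u^+(y_i)$ and $w_i=u_i-b$. The same inequalities hold with $-g_b$ in place of $g_a$, and give $Y_s((t_0,z^0)+\tau)\le y_1$.

(ii) {\it Classical regularity.} By Lemma 2 and (i), both boundaries are locally parabolically H\"older of some positive order. So is the right side of \eqref{f}, locally uniformly in $y$. Apply (P3) to $\cL h=\cF h-\frac12|\nabla h|^2$. It shows that $h_t$ and $\nabla^2h$ are locally H\"older in $(t,z)$, locally uniformly in $y$. By compactness they are jointly continuous. Hence \eqref{f} and the signs of $g_a(Y_b)$ and $g_b(Y_s)$ hold everywhere on $\{t<T\}$. With Lemma 4, this proves parts (i) and (iii) of Theorem 1.

Now $\nabla h$ is locally Lipschitz in $z$ and $1/2$-H\"older in $t$. By (i) so are the boundaries, and hence so is $\cL h$. Therefore (P3) applies with every $\alpha<1$. This gives $\omega(\tau)\le C_\alpha(|\zeta|+|s|^{(1+\alpha)/2})$, and (i) yields the stated regularity of $Y_b$ and $Y_s$.

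(iii) {\it Limits at maturity.} Fix $z^0$ and let $\bar Y=\max\{0,\cL b/|\nabla b|^2\}(z^0)$. For $y>0$ we have $g_b(T,\cdot,y)=\cL b-y|\nabla b|^2$.

Suppose $y>\bar Y$. Then $w=u^+(y)-b$ vanishes at $T$, and $\cL^yw\ge-g_b(y)\ge c$ a.e.\ on $\{w>0\}$ in some cylinder $[T-R,T]\times B_{2R}(z^0)$. Let $\hat z\in B_R(z^0)$. For small $c'$ and $t$ close to $T$, uniformly in $\hat z$, (P2) gives $w\le c'|z-\hat z|^2$ on $[t,T]\times B_R(\hat z)$. Hence $Y_s(t,\hat z)\le y$.

If $y<0$, then $u^+(y)>b$ near $(T,z^0)$, so $Y_s>y$ there. If $0<y<\bar Y$, then $g_b(y)>0$ near $(T,z^0)$, which again forces $Y_s>y$. Thus $Y_s(t,z)\to\bar Y$ as $(t,z)\to(T,z^0)$. The proof for $Y_b$ is symmetric. \done

From now on $\cN$ includes its section at $t=T$, where the bounds of Lemma 3 hold by continuity. The next lemma removes the need for an admissibility condition.

\head{Lemma 6} Let a strategy satisfy $Ee^{-X}<\infty$, and put $\ell_s=G_s+J(Z_s,y_s)$ and $\Gamma=\sup_se^{-\ell_s}$. Then $E\Gamma^\epsilon<\infty$ for some $\epsilon>0$.

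\pf{Proof} By \eqref{basic}, there is $\varrho>0$ such that $b(\hat z)\le S^{1/2}(z)\le a(\hat z)$ whenever $|\hat z-z|\le\varrho$. Started at $z$, the process $Z$ stays in $B_\varrho(z)$ for a time $T$ with probability at least $e^{-C\zz^2}$. Indeed, its drift on that ball is at most $C\zz$, so this follows from the driftless case by Girsanov's theorem and the Cauchy--Schwarz inequality.

Fix $s$ and argue conditionally on $\cG_s$. Suppose that $y_s\ge0$; the other case is symmetric. Put
\[
\tau=\inf\{u\ge s:|y_u|>2y_s\}\wedge T,\qquad\bar L_u=\sup_{s\le v\le u}(y_v-y_s).
\]
Since $d\bar L\le dL$, integration by parts gives
\begin{equation}\label{ibp}
G_\tau+y_\tau b(Z_\tau)+\bar L_\tau(a-b)(Z_\tau)\le\ell_s+I,
\end{equation}
where
\[
I=\int_s^\tau y_{u-}\,db(Z_u)+\int_s^\tau\bar L_{u-}\,d(a-b)(Z_u).
\]
Both integrands are bounded by $2y_s$.

Suppose that $Z$ stays in $B_\varrho(Z_\tau)$ on $[\tau,T]$. We claim that $X$ is then at most the left side of \eqref{ibp}. If $\tau=T$, this follows from $J\le yb$. If $\tau<T$, no later trade, including the liquidation, is made at a price better than $S^{1/2}(Z_\tau)$. So $X\le G_\tau+y_\tau S^{1/2}(Z_\tau)$. Also $y_\tau/2\le\bar L_\tau$, because either $y_\tau\le0$ or $y_\tau\ge2y_s$. This proves the claim. By the strong Markov property,
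\[
E[e^{-X}\mid\cG_s]\ge e^{-\ell_s}E\big[\exp(-I-C\langle Z_\tau\rangle^2)\mid\cG_s\big].
\]
Change the drift of $Z$ after time $s$ to $\beta^0$. Under the new measure, $a(Z)$ and $b(Z)$ are square-integrable martingales, so $I$ has conditional mean zero. The conditional mean of $\langle Z_\tau\rangle^2$ and the conditional relative entropy are at most $C\langle Z_s\rangle^2$. Jensen's inequality gives
\[
e^{-\ell_s}\le e^{C\langle Z_s\rangle^2}E[e^{-X}\mid\cG_s].
\]
By right continuity this holds for all $s$ simultaneously. By Doob's maximal inequality, the supremum of the martingale on the right has a finite moment of order $1/2$. Since $Z$ is a continuous Gaussian process, $\sup_s\langle Z_s\rangle^2$ has some finite exponential moment. The Cauchy--Schwarz inequality completes the proof. \done

\pf{Proof of Theorems 1 and 3} By Lemma 5, Theorem 1 follows once we show that the limit $h$ equals $\log H$. This is clear at $t=T$, so let $t<T$.

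(i) {\it Finite variation.} By Lemma 4, the process
\[
\Lambda_s=\frac{u^+(s,Z_s,(y_s^*)^+)-b(Z_s)}{(a-b)(Z_s)}
\]
is continuous on $[t,T]$. So $[t,T]$ splits into finitely many intervals on each of which either $\Lambda<1$ throughout or $\Lambda>0$ throughout. On an interval of the first kind, $y^*>Y_b$ at all times $s<T$ with $y^*_s>0$. So $y^*$ is nonincreasing while positive, and by continuity $(y^*)^+$ is nonincreasing. On an interval of the second kind, $(y^*)^+$ is likewise nondecreasing. The same argument with $u^-$ applies to $(y^*)^-$. As $(y^*)^+(y^*)^-=0$, the path $y^*$ is monotone on each interval of a common refinement. On $(t,T)$, the measure $dL^*$ is carried by $\{y^*=Y_b\}$ and $dM^*$ by $\{y^*=Y_s\}$, and neither charges $\{y^*=0\}$.

(ii) {\it It\^o's formula.} For any strategy put $\Xi_s=\exp(h(s,Z_s,y_s)-G_s)$. Then $\Xi_T=e^{-X}$, and $\Xi_s\le e^{-\ell_s}$ by \eqref{growth}. For $s<T$,
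\begin{equation}\label{ito}
\log\Xi_s=h(t,z,y)+\int_t^s\nabla h\cdot d\bW-\frac12\int_t^s|\nabla h|^2du+\int_t^s\cF h\,du+K_s ,
\end{equation}
where $K$ is nondecreasing and $K_{t-}=0$. To see this, apply It\^o's formula to a mollification $\hat h$ of $h$ in $y$. The last term is then
\begin{equation}\label{K}
\int_t^s(\hat h_y+a)\,dL^c-\int_t^s(\hat h_y+b)\,dM^c+\sum_{t\le u\le s}\big[\hat h(y_u)-\hat h(y_{u-})+a\Delta L_u-b\Delta M_u\big].
\end{equation}
Each of its three parts is nondecreasing, because $\hat h_y\in[-a,-b]$. All other terms converge in probability, locally uniformly on $[t,T)$, by Lemma 5. This proves \eqref{ito}. The slope bounds also give $\Xi_{T-}\le\Xi_T$.

(iii) {\it The reflected strategy.} Along $y^*$ we have $\cF h=0$. By (i), Lemma 4 and dominated convergence in \eqref{K}, also $K=0$. So $\Xi^*$ is $e^{h(t,z,y)}$ times the stochastic exponential of $\int\alpha\cdot d\bW$, where $\alpha_s=\nabla h(s,Z_s,y_s^*)$. Lemma 3 gives $|\alpha|\le C(1+|Z|)$. Bene\v s's criterion \citep[Corollary 3.5.16]{KS} says that such an exponential is a martingale when the integrand grows at most linearly in the running maximum of $|\bW|$. Hence $Ee^{-X^*}=e^{h(t,z,y)}$.

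The criterion also applies to $(1+\epsilon)\alpha$ for $0<\epsilon\le1$, and gives
\[
E(\Xi_T^*)^{1+\epsilon}=e^{(1+\epsilon)h(t,z,y)}\,\hat E\exp\Big(\tfrac12\epsilon(1+\epsilon)\int_t^T|\alpha|^2ds\Big),
\]
where $Z$ has drift $\beta+(1+\epsilon)\alpha$ under $\hat E$. This drift has linear growth uniformly in $\epsilon$. By Gronwall's inequality, $\sup|Z|$ has Gaussian tails under $\hat E$, uniformly in $\epsilon$. So the expectation is finite for small $\epsilon$. By Doob's inequality, $\sup\Xi^*$ has a finite moment of some order greater than one.

(iv) {\it Optimality.} Let $(L,M)$ be any strategy with $Ee^{-X}<\infty$. Let $y^\epsilon$ and $\Xi^\epsilon$ correspond to the strategy $(1-\epsilon)(L^*,M^*)+\epsilon(L,M)$. Convexity of $h$ gives
\[
\Xi^\epsilon_s\le(\Xi^*_s)^{1-\epsilon}(\Xi_s)^\epsilon\le(1+\sup\Xi^*)\,\Gamma^\epsilon .
\]
For small $\epsilon>0$ the right side is integrable, by (iii), Lemma 6 and H\"older's inequality. By \eqref{ito}, $\Xi^\epsilon$ is a local martingale plus a nondecreasing process. Localization, dominated convergence and H\"older's inequality give
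\begin{equation}\label{chain}
e^{h(t,z,y)}\le E\Xi^\epsilon_{T-}\le E\Xi^\epsilon_T\le e^{(1-\epsilon)h(t,z,y)}\big(Ee^{-X}\big)^\epsilon .
\end{equation}
Thus $Ee^{-X}\ge e^{h(t,z,y)}$. This shows that $h=\log H$ and that $(L^*,M^*)$ is optimal.

(v) {\it Uniqueness.} If $(L,M)$ is optimal, equality holds throughout \eqref{chain}. So both nondecreasing terms in \eqref{ito} vanish for the mixed strategy. By \eqref{fbp} and right continuity, $y^\epsilon\in[Y_b,Y_s]$ on $[t,T)$. Since $K$ has no jumps, an upward jump of $y^\epsilon$ must end at or below $Y_b$, and a downward jump must end at or above $Y_s$. Hence $y^\epsilon_t=y^*_t$, and $y^\epsilon$ is continuous on $[t,T)$.

On a compact interval where $y^\epsilon>Y_b$, the integrand $\hat h_y+a$ in \eqref{K} is bounded below by a positive constant for all fine enough mollifications. This holds because $u^-$ is upper semicontinuous and less than $a$ above $Y_b$. So no purchases occur on that interval. Likewise no sales occur where $y^\epsilon<Y_s$. Therefore $y^\epsilon$ is the reflected path. Thus $y^\epsilon=y^*$, and so $y_s=y^*_s$ on $[t,T)$. \done

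\pf{Proof of Theorem 2} Theorem 1 shows that $h$ is a viscosity solution. Indeed, a test function touching $h$ from above has $\cF\phi\ge\cF h\ge0$ and $\phi_y\in[-a,-b]$. One touching from below has $\cF\phi\le0$ on $\cN$, and $\phi_y\in\{-a,-b\}$ off $\cN$.

(i) We show that $w_1\le h$. A subsolution satisfies each of the three inequalities in \eqref{vi} separately. Variables that are not differentiated in an inequality may be frozen, by adding a large quadratic penalty in them to the test function. So each $w_1(\cdot,y)$ satisfies $\cF w_1\ge0$ in the viscosity sense. Also, for fixed $z$ and $t<T$, the function $w_1+ay$ is nondecreasing in $y$ and $w_1+by$ is nonincreasing. Hence $w_1-h$ does not decrease when $y$ is replaced by the nearest point of $[Y_b,Y_s]$.

By \eqref{growth}, $w_1-h\le C_1(1+|z|^2)$ for some $C_1>0$. Suppose that $w_1\le h$ at a time $T'\le T$. For $T'-1/N<t\le T'$ put
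\[
\Psi=\frac{\exp\big(A(t)(1+|z|^2)\big)}{t-T'+1/N},\qquad A(t)=(C_1+1)e^{N(T'-t)}\le e(C_1+1).
\]
By Lemma 3, $\cL^y\Psi\le A(1+|z|^2)(C+2A-N)\Psi<0$ on $\cN$, for a large $N$ independent of $T'$.

Suppose that, for some $\epsilon>0$, the supremum $\vartheta$ of $e^{w_1-h}-\epsilon\Psi$ over this strip (with $t\ge0$) exceeds $1$. By the first paragraph, \eqref{band} and the growth of $\Psi$, it is attained at a point $(t_0,z^0,y_0)\in\cN$ with $t_0<T'$. There $h(y_0)+\log(\vartheta+\epsilon\Psi)$ touches $w_1(\cdot,y_0)$ from above. Therefore
\[
0\le\cF\big(h(y_0)+\log(\vartheta+\epsilon\Psi)\big)=\cF h(y_0)+\frac{\epsilon\cL^{y_0}\Psi}{\vartheta+\epsilon\Psi}<0,
\]
a contradiction. Letting $\epsilon\to0$ gives $w_1\le h$ on the strip. Finitely many steps of length $1/(2N)$ cover $[0,T]$.

(ii) We show that $h\le w_2$. Fix $\eta>0$. At a given point with $t<T$, let $Y$ be the point of $[Y_b,Y_s]$ nearest to $y$. Let $S=a$ if $y<Y$, and $S=b$ otherwise. By \eqref{gradout}, \eqref{fbp} and \eqref{lyap},
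\begin{align*}
\cF(h-\eta\Theta)&=\cF h-\eta\cL^Y\Theta+\eta(y-Y)\nabla S\cdot\nabla\Theta+\tfrac12\eta^2|\nabla\Theta|^2\\
&\ge\eta\Theta+\tfrac12\big|(y-Y)\nabla S+\eta\nabla\Theta\big|^2 .
\end{align*}
For $0<\epsilon<1$ put $\phi=(1-\epsilon)h-\epsilon yS^{1/2}-\eta\Theta$. Its $y$-slopes lie in $[-a,-b]$, at distance at least $\epsilon(a-b)/2$ from the endpoints. Moreover,
\[
\phi-w_2\le C(1+|z|^2)-\eta\Theta-\tfrac12\epsilon|y|(a-b).
\]
So $\phi<w_2$ for $|z|\ge R$, where $R$ depends on $\eta$ but not on $\epsilon$. Also $\phi<w_2$ at $t=T$.

For $|z|\le R$, the lower bound above and \eqref{band} give $\cF(h-\eta\Theta)\ge c(1+y^2)$. On the same set, \eqref{gradout}, \eqref{f} and Lemma 3 give $|\cL h|+|\nabla h|^2\le C(1+y^2)$. Hence $|\cF\phi-\cF(h-\eta\Theta)|\le C\epsilon(1+y^2)$, and $\cF\phi>0$ there for small $\epsilon$.

Suppose that $\vartheta=\sup(\phi-w_2)>0$. Then $\{\phi-w_2\ge\vartheta/2\}$ is a compact subset of $\{t<T,\ |z|<R\}$. A fine mollification $\hat\phi$ of $\phi$ in $y$ is a test function and is uniformly close to $\phi$ on $\{|z|\le R\}$. So $w_2-\hat\phi$ has a local minimum in that compact set. All three terms of \eqref{vi} are positive for $\hat\phi$ on the set, which contradicts the supersolution property. Thus $\phi\le w_2$. Let $\epsilon\to0$ and then $\eta\to0$. \done

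\pf{Proof of Theorem 4} By Lemma 1, every sequence $\delta\to0$ has a subsequence along which $h^\delta$ converges uniformly on bounded sets of grid points. The proof of Theorems 1 and 3 shows that each such limit equals $\log H$ for $t\ge0$. Hence the whole family converges. \done

\end{document}
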